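# Approximation of Hermitian Matrices with Polynomial Error and Condition Bounds using a Randomized Modified Cholesky Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm is described which replaces a Hermitian matrix $A$ of order $n$ by a positive definite matrix $B$ and returns an $LDL^H$ decomposition of $B$. Like the algorithm of Reimer, it keeps the zeros of $A$, respects given bounds on the diagonal and keeps all pivots at or above a given $l>0$. For fixed $\varepsilon\in(0,1]$ it needs $\mathcal O(n^2)$ operations and $\mathcal O(n)$ storage beyond one Cholesky decomposition.

Reimer's bound on the condition number is exponential in $n$, and his a priori error bound does not decrease with the minimal possible error $\eta$. Both are improved here, in exact arithmetic. With probability at least $1-\delta$, the condition number is at most $6n\|B\|_2/(\delta l)$. With probability at least $1-\delta-e^{-n}$, the error is controlled by $(\eta+l)^{1/(2+\varepsilon)}$, with a factor polynomial in $n$. For example, if a matrix with unit diagonal is approximated by a correlation matrix, then
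$$\|B-A\|_F\le 420\,\delta^{-1}n\,(\sqrt n\,\eta+2l)^{1/(2+\varepsilon)}\,\|A-I\|_F .$$
A second error bound is linear in the tail of the spectrum, with a factor depending on the smallest eigenvalue outside the tail. An example shows that Reimer's algorithm has neither a polynomial condition bound nor an error bound of the displayed form.

## 1 Introduction

Indefinite estimates of correlation matrices and indefinite Hessian matrices often have to be replaced by positive definite matrices, which are then factorized. Modified Cholesky algorithms do both for essentially the price of one factorization. Their worst-case guarantees, however, are weak.

These guarantees are reviewed below. An algorithm with stronger ones is stated and analyzed in Section 2. In Section 3 it is compared with the algorithm of Reimer [18] on an explicit family of matrices. Section 4 contains the conclusions, and the appendix collects three standard facts from probability.

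### 1.1 Objectives of approximation algorithms

Let $A\in\mathbb C^{n\times n}$ be Hermitian and let $B$ be its approximation. Extending the lists in [19, 3, 8], Reimer [18] asks for the following.

- **(O1)** $B$ has no negative eigenvalue.
- **(O2)** $B$ is close to $A$.
- **(O3)** $B$ is well conditioned.
- **(O4)** The cost exceeds that of a Cholesky decomposition of $B$ by only $\mathcal O(n^2)$ operations.
- **(O5)** The additional storage is $\mathcal O(n)$, and $B$ may overwrite $A$.
- **(O6)** Off-diagonal zeros of $A$ remain zeros.
- **(O7)** Bounds $x_i\le B_{ii}\le y_i$ can be prescribed.

As in [18], operations are counted for classical elimination, and the decomposition of $B$ is part of the output. Objective (O2) is measured here against
$$\eta:=\min\{\|X-A\|_F : X\succeq0,\ x_i\le X_{ii}\le y_i\text{ for all }i\}.$$
Imposing (O6) on $X$ could only increase this number. The mean, the maximum and the minimum of the $y_i$ are denoted by $\bar y$, $y_{\max}$ and $y_{\min}$.

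### 1.2 Existing approximation methods

Nearest semidefinite matrices and nearest correlation matrices can be computed from eigendecompositions [11, 13]. An optimal shift or shrinking parameter can be found by bisection or by an eigenvalue computation [14]. The errors of these methods are linear in $\eta$, but (O4) is not met.

The modified Cholesky algorithms of Gill, Murray and Wright [9] and of Schnabel and Eskow [19, 20] meet (O4). Their error bounds depend on the size of the entries of $A$ and do not vanish with $\eta$. For the methods based on indefinite factorizations [17, 3, 8], the error is bounded in terms of $|\lambda_{\min}(A)|\,\kappa_2(LL^T)$. The a priori bounds on $\kappa_2(LL^T)$ are exponential in $n$, and (O6) and (O7) are not met. Fang and O'Leary [8] catalog these bounds.

The obstacle is the matrix $W=A_{11}^{-1}A_{12}$ formed from the eliminated block. Higham [12] showed that it governs the sensitivity of the Schur complement. He also proved $\|W\|^2\le\frac13(n-r)(4^r-1)$ for complete pivoting on a semidefinite matrix of rank $r$. Gu and Miranian [10] obtain polynomial bounds by additional interchanges, but without an $\mathcal O(n^2)$ bound on the additional work.

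Reimer's algorithm [18] also scales the rows of $L$, and in this way it meets (O1) and (O4)–(O7). If $l>0$ is the lower bound on the pivots, his Theorems 4 and 5 give
$$\kappa_2(B)\le\frac{4\,\bar y^{\,n}\,y_{\max}}{l^{\,n+1}},\qquad \|B-A\|_F^2\le n\Big(\big(y_{\max}+\max_i|A_{ii}|\big)^2+(n-1)\max_{i\ne j}|A_{ij}|^2\Big).\tag{1}$$

The algorithm of Section 2 meets (O1), (O4)–(O7) and (1) in every run. To state its further guarantees, let $\hat A$ arise from $A$ by moving each $A_{ii}$ to the nearest point of $[\max\{x_i,l\},y_i]$. Let $t$ be the sum of the absolute values of the eigenvalues of $\hat A$, and let $\nu$ be the same sum over the negative eigenvalues only. Then $\nu\le\sqrt n\,\eta$. For fixed $\varepsilon\in(0,1]$ and every $\delta\in(0,1)$ the following is proved.

- With probability at least $1-\delta$, $\kappa_2(B)\le 6n^2\bar y/(\delta l)$ (Theorem 4). The exponent $n+1$ of $1/l$ in (1) is thus replaced by $1$.
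- The diagonal entries of $\hat A$ are changed by at most a number $\Delta$, and the other entries by a relative amount of at most $\Delta/y_{\min}$. With probability at least $1-\delta-e^{-n}$,
$$\Delta\le\frac{210}{\delta}\,t\left(\frac{n(\nu+2l)}{t}\right)^{1/(2+\varepsilon)}$$
(Theorem 5). The algorithm is not given $\nu$ or $\eta$.

I know of no earlier algorithm that returns the decomposition within the cost (O4) and has an error bound which tends to zero like a fixed power of $\eta+l$, with a factor polynomial in $n$. This is so even if (O6) and (O7) are dropped. The exponent is smaller than that of the more expensive methods mentioned first. For correlation matrices, the bound is informative once $\nu+l$ is below a small multiple of $(\delta/n)^{2+\varepsilon}$.

Several ingredients are borrowed.

- The division into two phases with a look-ahead test is due to Schnabel and Eskow [19, 20]. The row scaling is Reimer's.
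- The conditioning is monitored by combining Dixon's random test vectors [6] with Bischof's incremental condition estimation [1].
- Drawing pivots in proportion to the diagonal is the randomly pivoted Cholesky method of Chen, Epperly, Tropp and Webber [2], which goes back to adaptive sampling [4]. Steinerberger [22] uses the squared diagonal.

The analyses in [2, 22, 7, 5] bound the residual for semidefinite input. Randomizing the pivots does not by itself prevent large growth, as Shah and Urschel [21] show for partial pivoting. The new ingredients here are sampling weights that are damped by independent trial draws, and the supermartingales which these weights produce on indefinite input.

## 2 The approximation algorithm

The algorithms DECOMPOSITION and MATRIX are stated first. The objectives are then verified one after another. Throughout, $n\ge2$ and arithmetic is exact.

### 2.1 The MATRIX and the DECOMPOSITION algorithm

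The input consists of a Hermitian $A$, vectors $x\in(\mathbb R\cup\{-\infty\})^n$ and $y\in(\mathbb R\cup\{\infty\})^n$, a number $l>0$ with $\max\{x_i,l\}\le y_i$ for all $i$, and $\varepsilon\in(0,1]$. An upper bound $u$ on the pivots, as in [18], can be enforced by replacing $y_i$ with $\min\{y_i,u\}$. Define
$$c_i:=\min\{\max\{A_{ii},x_i,l\},y_i\},\qquad h:=\frac{\varepsilon}{1+\varepsilon},\qquad q:=\frac h{1+h},\qquad N:=\lceil 4n/q\rceil .$$
Thus $\hat A$ is $A$ with the diagonal $c$. For an index set $K$, let $I_K$ be the diagonal matrix with ones at the positions in $K$ and zeros elsewhere.

The first phase eliminates pivots from $\hat A$ without any modification. Each *round* draws an index $j$ according to the weighted diagonal of the current Schur complement $S$. Usually this is only a trial, which lowers the weights of the indices correlated with $j$. The correlation is measured by
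$$\rho_{ij}:=\min\Big\{1,\frac{|S_{ij}|^2}{S_{ii}S_{jj}}\Big\}.$$
The second phase shifts, scales and factorizes the remaining block.

**Algorithm 1: DECOMPOSITION**

1. $S\leftarrow\hat A$, $K\leftarrow\{1,\dots,n\}$, $k\leftarrow0$, and $w_i\leftarrow1$ for all $i$.
2. Draw $g_1,g_2$ independently and uniformly from the unit sphere of $\mathbb C^n$. Set $f_m\leftarrow g_m$ and $\gamma_m\leftarrow0$ for $m=1,2$.
3. While $\operatorname{tr}S>0$ and $Q:=\{i:S_{ii}\ge l\}$ is not empty, perform a round:
   - (a) Draw $j\in Q$ with probability $w_jS_{jj}/R$, where $R:=\sum_{i\in Q}w_iS_{ii}$. Independently, toss a coin which shows heads with probability $q$.
   - (b) *Trial round.* If it shows tails and this is one of the first $N$ rounds, set $w_i\leftarrow(1-h\rho_{ij})w_i$ for all $i\in Q$ and end the round.
   - (c) *Pivot round.* Otherwise set $s\leftarrow Se_j/\sqrt{S_{jj}}$ and $\zeta_m\leftarrow(f_m)_j/\sqrt{S_{jj}}$ for $m=1,2$.
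   - (d) If $\|s\|^2>2\operatorname{tr}S$, leave the loop.
   - (e) If $\gamma_m+|\zeta_m|^2>1/l$ for $m=1$ or $m=2$, leave the loop.
   - (f) *Elimination.* $k\leftarrow k+1$, $p_k\leftarrow j$, $s_k\leftarrow s$, $K\leftarrow K\setminus\{j\}$, $S\leftarrow S-ss^H$. For $m=1,2$ set $f_m\leftarrow f_m-\zeta_ms$ and $\gamma_m\leftarrow\gamma_m+|\zeta_m|^2$.
4. $\sigma\leftarrow\|S\|_F+l\,(\|f_1\|^2+\|f_2\|^2)$.
5. $\omega_i\leftarrow\min\{1,\sqrt{(y_i-l)/(c_i+\sigma)}\}$ for $i\in K$, $\omega_i\leftarrow1$ for $i\notin K$, and $\Omega\leftarrow\operatorname{diag}(\omega)$.
6. $u_i\leftarrow\Omega s_i$ for $i\le k$. List $K$ as $p_{k+1},\dots,p_n$. By Cholesky elimination in this order, compute $u_{k+1},\dots,u_n$ with
$$\sum_{i>k}u_iu_i^H=T:=\Omega(S+\sigma I_K)\Omega+lI_K .$$
7. Return $p$, $D:=\operatorname{diag}(d)$ with $d_i:=(u_i)_{p_i}^2$, and $L$ with $L_{ji}:=(u_i)_{p_j}/(u_i)_{p_i}$.

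**Algorithm 2: MATRIX**

1. Run DECOMPOSITION.
2. Return $B:=\Omega(\hat A+\sigma I_K)\Omega+lI_K$.

Off the diagonal, $B_{ij}=\omega_i\omega_jA_{ij}$, so (O6) is met. If $A$ is real, then so are $B$ and $L$.

**Definition 1.** Let $S_k$ and $K_k$ be the values of $S$ and $K$ after $k$ eliminations, and let $\tau_k:=\operatorname{tr}S_k$. With the pivot $d_k=(S_{k-1})_{p_kp_k}$, define
$$Z_0:=I,\qquad v_k:=Z_{k-1}e_{p_k}/\sqrt{d_k},\qquad Z_k:=Z_{k-1}-v_ks_k^H,\qquad V_k:=[v_1\ \cdots\ v_k].$$
Let $P$ be the permutation matrix with $P_{ip_i}=1$, and let $\Delta:=\sigma+l$.

The matrices $Z_k$ and $V_k$ occur only in the analysis. Note that $\tau_{k-1}-\tau_k=\|s_k\|^2$ and that $t=\operatorname{tr}\hat A+2\nu\ge nl+2\nu$.

### 2.2 Representation of the approximation matrix

It is shown next that DECOMPOSITION factorizes the matrix returned by MATRIX. The invariants of the first phase are recorded first.

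**Lemma 1.** After $k$ eliminations the following holds.

(a) $S_k$ vanishes outside $K_k\times K_k$. For $i\notin K_k$, $Z_ke_i=0$. For $i\in K_k$, the vector $Z_ke_i-e_i$ vanishes on $K_k$. Each $v_i$ is supported on $\{p_1,\dots,p_i\}$, and $(v_i)_{p_i}=d_i^{-1/2}$.

(b) $Z_k^H\hat AZ_k=S_k$, $\;V_k^H\hat AZ_k=0$ and $V_k^H\hat AV_k=I$.

(c) $f_m=Z_k^Hg_m$ and $\gamma_m=\|V_k^Hg_m\|^2$.

*Proof.* Part (a) follows by induction, because $s_k$ is supported on $K_{k-1}$ and $(s_k)_{p_k}=\sqrt{d_k}$.

Induction also gives $\hat Av_k=s_k$ and $\hat AZ_k=S_k$. By (a), $Z_k^HS_k=S_k$ and $V_k^HS_k=0$. Moreover $v_i^Hs_i=1$, and $v_i^Hs_j=0$ for $i<j$. Since $V_k^H\hat AV_k$ is Hermitian, (b) follows.

Part (c) follows by induction, since $\zeta_m=v_k^Hg_m$ in the $k$-th elimination. ∎

**Theorem 1.** Step 6 does not break down, $L$ is unit lower triangular, $d_i\ge l$ for all $i$, and
$$B=P^TLDL^HP .$$

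*Proof.* Since $\sigma\ge\|S\|_2$, the $K\times K$ block of $T$ is $\succeq lI$. Its Schur complements inherit this bound. Hence step 6 succeeds, with pivots at least $l$. For $i\le k$, the index $p_i$ was drawn from $Q$ and $\omega_{p_i}=1$, so $d_i\ge l$ as well.

From $\hat A=\sum_{i\le k}s_is_i^H+S$ it follows that $B=\sum_{i\le n}u_iu_i^H$. Each $u_i$ vanishes at $p_1,\dots,p_{i-1}$ and is positive at $p_i$. This is the claimed decomposition. ∎

### 2.3 Positive definite approximation

Objective (O1) is met in every run, and sufficiently definite matrices are not altered.

**Theorem 2.** $B$ is positive definite. If $A\succeq lI$ and $x_i\le A_{ii}\le y_i$ for all $i$, then $B=A$.

*Proof.* The first claim follows from Theorem 1.

Under the assumptions of the second, $\hat A=A$ and $S_k\succeq lI_{K_k}$. Hence the loop condition holds as long as $K\neq\emptyset$. Test (d) does not end the loop, because $S-ss^H\succeq0$. Test (e) does not end it either, because $I=V_{k+1}^HAV_{k+1}\succeq l\,V_{k+1}^HV_{k+1}$ gives $\|V_{k+1}^Hg_m\|^2\le1/l$. So the loop ends with $K=\emptyset$, and $B=A$. ∎

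### 2.4 Diagonal values

The next theorem shows that (O7) is met. It also reduces the approximation error to the single number $\Delta$.

**Theorem 3.** For all $i\ne j$,
$$x_i\le B_{ii}\le y_i,\qquad 0\le B_{ii}-c_i\le\Delta,\qquad |B_{ij}-A_{ij}|\le\min\{1,\Delta/y_{\min}\}\,|A_{ij}| .$$

*Proof.* If $i\notin K$, then $B_{ii}=c_i$. If $i\in K$, then $B_{ii}=\min\{c_i+\Delta,y_i\}$. Since $x_i\le c_i\le y_i$, the first two claims follow.

If $\omega_i<1$, then $y_i$ is finite and
$$1-\omega_i^2\le1-\frac{y_i-l}{y_i+\sigma}=\frac{\Delta}{y_i+\sigma}\le\frac\Delta{y_{\min}} .$$
The last claim now follows from $0\le1-\omega_i\omega_j\le1-\min\{\omega_i^2,\omega_j^2\}$. ∎

In particular, the second bound in (1) holds in every run. So does the first. Indeed, [18, Theorem 9] states that a positive definite $X$ with pivots $d_i$ satisfies
$$\kappa_2(X)\le4\,\frac{\max_i d_i}{\min_i d_i}\Big(\frac{\operatorname{tr}X}{n\min_i d_i}\Big)^n,$$
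and here $l\le d_i\le B_{p_ip_i}\le y_{p_i}$.

### 2.5 Condition number

Test (e) and the second term of $\sigma$ provide (O3). Two test vectors are used so that, when one of them ends the loop, the other is still independent of the stopping point.

**Theorem 4.** Let $\delta\in(0,1)$. With probability at least $1-\delta$,
$$\lambda_{\min}(B)\ge\frac{\delta l}{6n}\qquad\text{and hence}\qquad\kappa_2(B)\le\frac{6n\|B\|_2}{\delta l}\le\frac{6n^2\bar y}{\delta l}.$$

*Proof.* Consider the run which uses the same random draws but omits test (e). Its pivots are independent of $g_1$ and $g_2$. Condition on them, and let $k_0$ be their number.

For $m=1,2$, let $k_m$ be the largest $k\le k_0$ with $\|V_k^Hg_m\|^2\le1/l$. This norm is nondecreasing in $k$. Therefore the actual run performs exactly the first $k:=\min\{k_1,k_2\}$ of these eliminations.

Lemma A.3 is now applied three times, each time with failure probability $\delta/3$. Suppose there is a smallest $k'\le k_0$ with $\|V_{k'}\|_2^2>3n/(\delta l)$. Outside the first failure event, $\|V_{k'}^Hg_1\|^2>1/l$, so $k_1<k'$. Hence, whether or not $k'$ exists,
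$$\|V_k\|_2^2\le\frac{3n}{\delta l}.$$
The matrix $Z_{k_1}$ is independent of $g_2$, and $Z_{k_2}$ is independent of $g_1$. Since $k\in\{k_1,k_2\}$, outside two more failure events
$$\xi:=l\,(\|Z_k^Hg_1\|^2+\|Z_k^Hg_2\|^2)\ge\frac{\delta l}{3n}\|Z_k\|_2^2 .$$

By Lemma 1(a), every $z\in\mathbb C^n$ can be written as $z=V_ka+Z_kb$ with $b=I_Kz$. By Lemma 1(b) and $\sigma=\|S_k\|_F+\xi$,
$$z^H(\hat A+\sigma I_K)z=\|a\|^2+b^HS_kb+\sigma\|b\|^2\ge\|a\|^2+\xi\|b\|^2\ge\frac{\delta l}{3n}\big(\|V_ka\|^2+\|Z_kb\|^2\big)\ge\frac{\delta l}{6n}\|z\|^2 .$$
Thus $B\succeq\frac{\delta l}{6n}\Omega^2+lI_K\succeq\frac{\delta l}{6n}I$, because $\omega_i=1$ for $i\notin K$. Finally, $\|B\|_2\le\operatorname{tr}B\le n\bar y$. ∎

The dependence on $l$ cannot be improved by any algorithm that leaves matrices with $A\succeq lI$ unchanged.

### 2.6 Permutation

The random pivot order limits how strongly the negative part of $\hat A$ is amplified in the Schur complements. This is shown first for a run that is never interrupted.

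**Definition 2.** The *free run* is loop 3 without the condition $\operatorname{tr}S>0$, without the tests (d) and (e), and without the restriction of trials to the first $N$ rounds. It ends when $Q=\emptyset$, which happens after at most $n$ heads. From then on its state is kept constant, with $R=0$. Its pivots and weights do not depend on $g_1,g_2$.

In this subsection, Definition 1 and Lemma 1 are applied to the free run. Fix a matrix $G$ with
$$G\succeq0,\qquad\hat A+G\succeq0,\qquad\operatorname{tr}G\ge l .\tag{2}$$
By Lemma 1(b), the matrices
$$M_k:=Z_k^HGZ_k\qquad\text{and}\qquad C_k:=S_k+M_k=Z_k^H(\hat A+G)Z_k$$
are positive semidefinite. For the current state, with the index $k$ omitted, put
$$\Phi:=\sum_{i\in Q}w_iM_{ii},\qquad\Psi:=\sum_{i\in Q}w_i^{-1/(1+\varepsilon)}S_{ii}.$$
A prime marks values after one more round, and $\mathbb E$ is the expectation conditional on the past.

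The following lemma is the core of the analysis. It says that the weights decrease fast enough to offset the growth of $M$, but hardly faster than the diagonal of $S$.

**Lemma 2.** If $Q\ne\emptyset$, then $\mathbb E\Psi'\le\Psi$ and $\mathbb E\Phi'\le\Phi+2q\Phi^2/R$.

*Proof.* The definitions give $(1-q)h=q$ and $1/(1+\varepsilon)=1-h$. Diagonal entries of $S$ never increase, so $Q'\subseteq Q$.

*The bound for $\Psi$.* Fix the drawn index $j$ and some $i\in Q$. An elimination multiplies the $i$-th term of $\Psi$ by at most $1-\rho_{ij}$. A trial multiplies it by
$$(1-h\rho_{ij})^{-(1-h)}=\Big(1+\frac{h\rho_{ij}}{1-h\rho_{ij}}\Big)^{1-h}\le1+\frac{(1-h)h\rho_{ij}}{1-h\rho_{ij}}\le1+h\rho_{ij}.$$
Since $q(1-\rho_{ij})+(1-q)(1+h\rho_{ij})=1$, the first claim follows.

*The bound for $\Phi$.* If $j$ is eliminated, then $Z'e_i=Ze_i-(S_{ji}/S_{jj})Ze_j$. Therefore
$$S_{jj}M'_{ii}=S_{jj}M_{ii}+\frac{|S_{ij}|^2}{S_{jj}}M_{jj}-2\operatorname{Re}(M_{ij}S_{ji}).\tag{3}$$
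It is claimed that, for all $i,j\in Q$,
$$\mathbf 1_{\{i\in Q'\}}\,S_{jj}M'_{ii}\le S_{jj}M_{ii}+\rho_{ij}S_{ii}M_{jj}-2\operatorname{Re}(M_{ij}C_{ji})+2M_{ii}M_{jj}.\tag{4}$$
If $|S_{ij}|^2\le S_{ii}S_{jj}$, this follows from (3), together with $S=C-M$, $|M_{ij}|^2\le M_{ii}M_{jj}$ and $M'_{ii}\ge0$. Otherwise $S'_{ii}<0$, so the left side is zero, and $\rho_{ij}=1$. The right side then equals
$$C_{jj}M_{ii}+C_{ii}M_{jj}-2\operatorname{Re}(M_{ij}C_{ji}).$$
This is nonnegative because $|M_{ij}C_{ji}|\le\sqrt{C_{jj}M_{ii}\cdot C_{ii}M_{jj}}$. So (4) holds in both cases.

Multiply (4) by $w_iw_j/R$ and sum over $i,j\in Q$. With $W:=\operatorname{diag}(w)I_Q$ and
$$\Gamma:=\frac1R\sum_{i,j\in Q}\rho_{ij}\,w_iS_{ii}\,w_jM_{jj},$$
this gives
$$\mathbb E[\Phi'\mid\text{heads}]\le\Phi+\Gamma-\frac2R\operatorname{tr}(WMWC)+\frac{2\Phi^2}R\le\Phi+\Gamma+\frac{2\Phi^2}R .$$
The last step uses that $WMW$ and $C$ are positive semidefinite.

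On the other hand, $\rho_{ij}=\rho_{ji}$ implies $\mathbb E[\Phi'\mid\text{tails}]=\Phi-h\Gamma$. Since $(1-q)h=q$, the terms containing $\Gamma$ cancel in $\mathbb E\Phi'$. ∎

The number $\mu_i:=v_i^HGv_i=(M_{i-1})_{p_ip_i}/d_i$ measures the influence of $G$ on the $i$-th pivot. It stays small until the trace of the Schur complement has become small.

**Lemma 3.** Let $\delta\in(0,1)$, and let $\theta>0$ satisfy
$$\varphi:=\Big(\frac{21}{\delta\theta}\Big)^{2+\varepsilon}n\operatorname{tr}(G)\,t^{1+\varepsilon}\le1 .\tag{5}$$
Then the free run almost surely reaches a first $k^*\ge0$ with $\tau_{k^*}\le\theta$. With probability at least $1-\delta$,
$$\sum_{i\le k^*}\mu_i\Big(\frac{\tau_{i-1}}\theta\Big)^2\le\frac\varphi{50}.\tag{6}$$

*Proof.* From (5), $\operatorname{tr}G\ge l$ and $t\ge nl$ it follows that $\theta\ge21nl$. At the end of the free run $\operatorname{tr}S\le nl$, so $k^*$ exists.

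Let $R_i$ be the value of $R$ in the round of the $i$-th elimination. For a state with $k$ eliminations define
$$U:=2(n-k)\Phi+\sum_{i\le k}R_i\mu_i .$$
Suppose $Q\neq\emptyset$. In one round, the expected increase of the sum is
$$q\sum_{j\in Q}\frac{w_jS_{jj}}R\cdot R\,\frac{M_{jj}}{S_{jj}}=q\Phi .$$
Furthermore $n-k'=n-k-1+\mathbf 1_{\{\text{tails}\}}$, and a trial does not increase $\Phi$. Lemma 2 thus gives
$$\mathbb E[(n-k')\Phi']\le(n-k-1)\Big(\Phi+\frac{2q\Phi^2}R\Big)+(1-q)\Phi .$$
Together,
$$\mathbb EU'-U\le-q\Phi+\frac{4q(n-k-1)\Phi^2}R\le q\Phi\Big(\frac{2U}R-1\Big).\tag{7}$$

Initially $U=2n\operatorname{tr}G$ and $\Psi=\operatorname{tr}\hat A\le t$. Put $\bar U:=4n\operatorname{tr}(G)/\delta$ and $\bar\Psi:=2t/\delta$. Stop $U$ at the first state in which $U>\bar U$ or $R<2\bar U$. By (7), the stopped process is a nonnegative supermartingale. By Lemma 2, so is $\Psi$. Lemma A.1 shows that, with probability at least $1-\delta$, the stopped process never exceeds $\bar U$ and $\Psi$ never exceeds $\bar\Psi$. Assume this event.

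Consider a state with $\tau:=\operatorname{tr}S>\theta$. Then
$$\tau_Q:=\sum_{i\in Q}S_{ii}\ge\tau-nl\ge\tfrac{20}{21}\tau .$$
Jensen's inequality for $w\mapsto w^{-1/(1+\varepsilon)}$, with the weights $S_{ii}/\tau_Q$, gives $\Psi/\tau_Q\ge(R/\tau_Q)^{-1/(1+\varepsilon)}$. That is, $R\ge\tau_Q^{2+\varepsilon}/\Psi^{1+\varepsilon}$. Since $\bar U\bar\Psi^{1+\varepsilon}=2\varphi\,(2\theta/21)^{2+\varepsilon}$,
$$\frac R{\bar U}\ge\frac1{2\varphi}\Big(\frac{10\tau}\theta\Big)^{2+\varepsilon}\ge\frac{50}\varphi\Big(\frac\tau\theta\Big)^2>2 .\tag{8}$$

On the assumed event, $U$ is stopped because $R<2\bar U$. By (8), the first $k^*$ eliminations have been performed by then. Hence $\sum_{i\le k^*}R_i\mu_i\le\bar U$. Applying (8) to each $R_i$ yields (6). ∎

### 2.7 Approximation error

Objective (O2) is addressed now. Two deterministic lemmas come first. One shows that the first phase does not end too early. The other shows that no harm is done if it continues longer than necessary. From here on, $G$ satisfies (2) and also
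$$G\succeq FF^H,\qquad\text{where }F:=\sqrt l\,[g_1\ \ g_2].\tag{9}$$
The algorithm and the free run use the same infinite sequence of random draws.

**Lemma 4.** Assume (5), (6) and $\operatorname{tr}G\le\varphi\theta/21$. Assume also that the first $N$ coins show at least $n$ heads. Then the algorithm performs the first $k^*$ eliminations of the free run, and
$$\operatorname{tr}M_{k^*}\le\varphi\theta/4 .$$

*Proof.* For $i\le k^*$ one has $\tau_{i-1}>\theta$. So (6) implies $\sum_{i\le k^*}\mu_i\le1/50$. It is shown by induction on $k\le k^*$ that
$$\operatorname{tr}M_k\le\varphi\theta/4\qquad\text{and, if }k\ge1,\qquad\|s_k\|^2\le2\tau_{k-1}.\tag{10}$$
For $k=0$ this holds because $M_0=G$.

Let $k\ge1$. In the state before the $k$-th elimination,
$$|S_{ij}|\le\sqrt{C_{ii}C_{jj}}+\sqrt{M_{ii}M_{jj}}\le\sqrt{(S_{ii}+2M_{ii})(S_{jj}+2M_{jj})}.$$
Take $j=p_k$, square, sum over $i$ and divide by $S_{jj}$. With the induction hypothesis, this gives
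$$\|s_k\|^2\le(\tau_{k-1}+2\operatorname{tr}M_{k-1})(1+2\mu_k)\le\tfrac32\cdot\tfrac{26}{25}\,\tau_{k-1}\le2\tau_{k-1}.$$
For $i<k$ one has $\|s_i\|^2/\tau_{i-1}^2=(\tau_{i-1}-\tau_i)/\tau_{i-1}^2\le1/\tau_i-1/\tau_{i-1}$. Hence
$$\sum_{i\le k}\frac{\|s_i\|^2}{\tau_{i-1}^2}\le\frac1{\tau_{k-1}}+\frac2{\tau_{k-1}}\le\frac3\theta .$$
Now use $Z_k=I-\sum_{i\le k}v_is_i^H$, the Cauchy–Schwarz inequality and (6):
$$\sqrt{\operatorname{tr}M_k}=\|G^{1/2}Z_k\|_F\le\sqrt{\operatorname{tr}G}+\sum_{i\le k}\sqrt{\mu_i}\,\|s_i\|\le\sqrt{\frac{\varphi\theta}{21}}+\sqrt{\frac{\varphi\theta^2}{50}\cdot\frac3\theta}\le\frac12\sqrt{\varphi\theta}.$$
This proves (10).

By the assumption on the coins, the free run ends within $N$ rounds. So the algorithm agrees with it until the algorithm leaves its loop. While fewer than $k^*$ eliminations have been performed, $\operatorname{tr}S>\theta>nl$, and so the loop condition holds. Test (d) is passed by (10). Test (e) is passed because (9) gives $l\|V_k^Hg_m\|^2\le\sum_{i\le k}\mu_i<1$ for $k\le k^*$. ∎

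**Lemma 5.** Let $\beta\ge4l$. Suppose the algorithm performs at least $k'$ eliminations, and that $\tau_{k'}\le\beta$ and $\operatorname{tr}M_{k'}\le\beta/4$. Then $\Delta\le10\beta$.

*Proof.* Let $k$ be the final number of eliminations. If $k>k'$, the last one passed test (d), so $\tau_k\ge-\tau_{k-1}\ge-\beta$. Thus, in every case,
$$\sum_{k'<i\le k}\|s_i\|^2=\tau_{k'}-\tau_k\le2\beta .$$
Moreover $\|S_{k'}\|_F\le\operatorname{tr}C_{k'}+\operatorname{tr}M_{k'}=\tau_{k'}+2\operatorname{tr}M_{k'}\le\frac32\beta$. Hence $\|S_k\|_F\le\frac72\beta$.

Test (e) guarantees $\|F^HV_k\|_F^2=l(\gamma_1+\gamma_2)\le2$. With (9),
$$\|F^HZ_k\|_F\le\|F^HZ_{k'}\|_F+\sum_{k'<i\le k}\|F^Hv_i\|\,\|s_i\|\le\tfrac12\sqrt\beta+\sqrt2\sqrt{2\beta}=\tfrac52\sqrt\beta .$$
Therefore
$$\Delta=\|S_k\|_F+\|F^HZ_k\|_F^2+l\le\big(\tfrac72+\tfrac{25}4+\tfrac14\big)\beta=10\beta.\qquad∎$$

The main theorem follows. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\hat A$.

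**Theorem 5.** Let $\delta\in(0,1)$.

(a) With probability at least $1-\delta-e^{-n}$,
$$\Delta\le\frac{210}\delta\,t\left(\frac{n(\nu+2l)}t\right)^{1/(2+\varepsilon)} .$$

(b) Fix $r$ with $\lambda_r>0$ and put $\nu_r:=\sum_{i>r}|\lambda_i|$. With probability at least $1-\delta-e^{-n}$,
$$\Delta\le10\Big(\frac{21}\delta\Big)^{2+\varepsilon}\Big(\frac{2t}{\lambda_r}\Big)^{1+\varepsilon}n\,(\nu_r+2l).$$

*Proof.* Condition on $g_1$ and $g_2$. This does not change the law of the free run. The number of heads among the first $N$ coins has mean at least $4n$. By Lemma A.2, it is less than $n$ with probability at most $e^{-9n/8}\le e^{-n}$. So, if $G$ and $\theta$ satisfy (2), (5), (9) and $\operatorname{tr}G\le\varphi\theta/21$, then (6) and the conclusion of Lemma 4 hold with probability at least $1-\delta-e^{-n}$.

(a) Let $\hat A_-\succeq0$ be the negative part of $\hat A$, and put $G:=\hat A_-+FF^H$. Then (2) and (9) hold, and $\operatorname{tr}G=\nu+2l\le t$. Choose
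$$\theta:=\frac{21}\delta\,(n\operatorname{tr}G)^{1/(2+\varepsilon)}\,t^{(1+\varepsilon)/(2+\varepsilon)} .$$
Then $\varphi=1$ and $\theta\ge21\operatorname{tr}G\ge4l$. Lemma 4 and Lemma 5, with $k'=k^*$ and $\beta=\theta$, give $\Delta\le10\theta$.

(b) Write $\hat A=YY^H+E$, where $Y\in\mathbb C^{n\times r}$ and $YY^H$ is the part of the spectral decomposition belonging to $\lambda_1,\dots,\lambda_r$. With $|E|:=(E^2)^{1/2}$, put
$$G:=|E|+FF^H,\qquad\theta:=\lambda_r/2 .$$
Then (2) and (9) hold, $\hat A+G\succeq YY^H$ and $\operatorname{tr}G=\nu_r+2l$. With $\varphi$ given by the formula in (5), the claim reads $\Delta\le10\varphi\theta$.

If $\varphi>1$, then $10\varphi\theta\ge10\varphi^{1/(2+\varepsilon)}\theta$. This is at least the bound in (a), because $\nu_r\ge\nu$.

Let $\varphi\le1$. Since $\theta\le t$, one has $\varphi\theta\ge21\operatorname{tr}G\ge4l$. Assume the event described at the beginning of the proof, and omit the index $k^*$ from $V$, $Z$, $M$ and $C$.

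Suppose $k^*<r$. By Lemma 1(a), the range of $Z$ has dimension $n-k^*$. It therefore meets the range of $Y$ in a vector $z=Zb\neq0$, where $b$ is supported on $K_{k^*}$ and $\|z\|\ge\|b\|$. Then $b^HCb\ge\|Y^Hz\|^2\ge\lambda_r\|b\|^2$. This gives $2\theta\le\operatorname{tr}C=\tau_{k^*}+\operatorname{tr}M\le\frac54\theta$, a contradiction. Hence $k^*\ge r$.

By (6), $\operatorname{tr}(V^H|E|V)\le1/50$. By Lemma 1(b), the $r\times k^*$ matrix $X:=Y^HV$ thus satisfies
$$X^HX=I-V^HEV\succeq\tfrac{49}{50}I .$$
So $k^*=r$, and $X$ is invertible with $\|X^{-1}\|_2^2\le50/49$. Lemma 1(b) also gives $X^HY^HZ=-V^HEZ$. Consequently
$$\|Y^HZ\|_F^2\le\tfrac{50}{49}\,\big\||E|^{1/2}V\big\|_2^2\,\big\||E|^{1/2}Z\big\|_F^2\le\tfrac1{49}\operatorname{tr}M$$
and
$$\tau_{k^*}=\|Y^HZ\|_F^2+\operatorname{tr}(Z^HEZ)\le\tfrac{50}{49}\operatorname{tr}M\le\varphi\theta .$$
Lemma 5 with $k'=k^*$ and $\beta=\varphi\theta$ completes the proof. ∎

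Part (b) covers a semidefinite matrix of rank $r$ which has been made indefinite by small errors. If $r$ is the number of positive eigenvalues, then $\nu_r=\nu$.

It remains to compare the result with the minimal error $\eta$. Let $A^{\mathrm{off}}$ be $A$ with its diagonal set to zero.

**Theorem 6.** One has $\nu\le\sqrt n\,\eta$ and, in every run,
$$\|B-A\|_F\le\eta+\sqrt n\,l+\Delta\sqrt{n+\|A^{\mathrm{off}}\|_F^2/y_{\min}^2}.$$
If all $y_i=\infty$, then $B-\hat A$ is diagonal and $\|B-\hat A\|_2\le\Delta$. If $A_{ii}=x_i=y_i=1$ for all $i$ and $\delta\in(0,1)$, then with probability at least $1-\delta-e^{-n}$
$$\|B-A\|_F\le\frac{420}\delta\,n\,(\nu+2l)^{1/(2+\varepsilon)}\,\|A-I\|_F .\tag{11}$$

*Proof.* Let $X$ attain $\eta$, and let $X'\succeq0$ be $X$ with the diagonal entries $\max\{X_{ii},l\}$. The numbers $X'_{ii}$ and $c_i$ are the projections of $X_{ii}$ and $A_{ii}$ onto the same interval. Hence $\|\hat A-X'\|_F\le\eta$. The Frobenius distance from $\hat A$ to the semidefinite cone is $\|\hat A_-\|_F$ [11], which is at least $\nu/\sqrt n$. So $\nu\le\sqrt n\,\eta$.

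Since $|c_i-A_{ii}|\le|X'_{ii}-A_{ii}|$, also $\|\hat A-A\|_F\le\|X'-A\|_F\le\eta+\sqrt n\,l$. The next two claims now follow from Theorem 3.

In the last case $\hat A=A$, and Theorem 3 gives $\|B-A\|_F\le\min\{1,\Delta\}\|A-I\|_F$. If $\nu>1$, then (11) is immediate. Otherwise $t=n+2\nu\le2n$, and (11) follows from Theorem 5(a). ∎

### 2.8 Complexity

Finally, (O4) and (O5) are verified. Drawing a uniform or a normal random number is counted as one operation.

**Theorem 7.** For real $A$, every run of MATRIX needs at most $\frac13n^3+\mathcal O(n^2/\varepsilon)$ operations. If $A$ may be overwritten, storage for $n^2+\mathcal O(n)$ numbers suffices, including both $B$ and $L$. For complex $A$, the overhead over a Cholesky decomposition is also $\mathcal O(n^2/\varepsilon)$.

*Proof.* There are at most $N$ trial rounds and at most $n$ pivot rounds, and $1/q\le3/\varepsilon$. Apart from the update of $S$, a round reads only the diagonal and one column of $S$, and costs $\mathcal O(n)$.

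The updates in step 3(f) and step 6 act on one triangle of blocks of the orders $n-1,n-2,\dots,1$. Together they cost as much as the updates of one Cholesky decomposition. All other steps cost $\mathcal O(n^2)$.

With symmetric interchanges, $S$ and the finished columns share one triangle of the array. The other triangle keeps the entries $A_{ij}$, which are multiplied by $\omega_i\omega_j$ at the end. Everything else consists of a fixed number of vectors. ∎

The exponent $\frac12$ itself is reached with a logarithmic factor in the overhead. Choose $1/\varepsilon=1+\ln\big(\|\hat A\|_F/(\sqrt n\,l)\big)$. Then $t\le\sqrt n\|\hat A\|_F$ gives $(t/(nl))^{\varepsilon/4}\le e^{1/4}$, and the bound of Theorem 5(a) implies
$$\Delta\le270\,\delta^{-1}\sqrt{n\,t\,(\nu+2l)} .$$

## 3 Comparison with Reimer's algorithm

Theorem 4 and (11) cannot be obtained by a sharper analysis of the algorithm in [18]. This is shown with a shifted Gram matrix of Kahan's triangular matrix [15].

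Consider that algorithm with $x_i=y_i=1$, no upper bound on the pivots, its rule MINIMAL\_CHANGE and either of its two permutation strategies for dense matrices. Three of its properties are used.

- A pivot which is at least the two lower thresholds, called $l$ and $\epsilon$ in [18], is accepted unchanged.
- Among indices with identical data, the lowest is chosen.
- If the unmodified pivot of a row is $1-\alpha$, the entries of this row in the earlier pivot columns are multiplied by some $\omega\in[0,1]$ with $\omega^2\alpha\le1$.

**Theorem 8.** For all sufficiently large $n$ there is a real symmetric $A$ with unit diagonal and $\eta\le2ne^{-\sqrt n}$ that has the following property. If both thresholds are at most $1/10$, Reimer's algorithm, configured as above, returns a matrix $B$ with
$$\|B-A\|_2\ge\frac1{12}\qquad\text{and}\qquad\kappa_2(B)\ge e^{\sqrt n}.$$

*Proof.* Put $\beta:=n^{-1/2}$ and $\pi_k:=(1-1/n)^{k-1}$. Let $\Lambda$ be unit lower triangular with all entries below the diagonal equal to $-\beta$, and let $X:=\Lambda\operatorname{diag}(\pi)\Lambda^T\succ0$. Since $\beta^2\sum_{j<k}\pi_j=1-\pi_k$,
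$$X_{kk}=1,\qquad X_{ik}=1-(1+\beta)\pi_k\quad\text{for }i>k .$$
Let $\lambda$ be the smallest eigenvalue of the leading block of $X$ of order $n-1$. From $(\Lambda^{-1})_{n-1,1}=\beta(1+\beta)^{n-3}$ it follows that, for large $n$,
$$\lambda\le n(1+\beta)^{-2(n-3)}\le e^{-\sqrt n}.$$

For $0\le\xi<\lambda$ consider $A:=(X-\xi I)/(1-\xi)$. It has unit diagonal, and
$$\eta\le\|A-X\|_F=\frac\xi{1-\xi}\|X-I\|_F\le2ne^{-\sqrt n}.$$
Let $d_1,\dots,d_n$ be its pivots in the natural order. The first $n-1$ of them are positive. Each column of $A$ is constant below the diagonal. Hence, at each step, all remaining indices have the same entries in the finished columns and the same diagonal entry in the Schur complement. In particular, the pivots are nonincreasing.

Put
$$b:=1-A_{n,n-1}=\frac{(1+\beta)\pi_{n-1}-\xi}{1-\xi}.$$
As $n\to\infty$, $b$ tends to $1/e$ uniformly in $\xi$. The Schur complement of order two has the diagonal entries $d_{n-1}$ and the off-diagonal entries $d_{n-1}-b$.

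For $\xi=0$ one has $d_{n-1}/b=1/(1+\beta)>1/3$. As $\xi\to\lambda$, the product $d_1\cdots d_{n-1}$ tends to zero, and so does its smallest factor $d_{n-1}$. Thus $\xi$ can be chosen with $d_{n-1}=b/3$. Then $d_n=-b$.

For large $n$, $b/3>1/10$. Reimer's algorithm therefore takes the natural order and accepts the first $n-1$ pivots. It scales the last row by some $\omega\le(1+b)^{-1/2}$. Hence
$$|B_{n,n-1}-A_{n,n-1}|\ge\big(1-(1+b)^{-1/2}\big)(1-b),$$
and the right side tends to $0.091\ldots>1/12$.

The leading block of order $n-1$ is unchanged, so $\lambda_{\min}(B)\le(\lambda-\xi)/(1-\xi)\le\lambda$. Since $\|B\|_2\ge1$, the bound on $\kappa_2(B)$ follows. ∎

On the same matrices, apply MATRIX with $\varepsilon=1$ and $l=n^{-12}$, and take $\delta=1/n$. Theorems 4 and 6 give $\|B-A\|_F=\mathcal O(1/n)$ and $\kappa_2(B)\le6n^{15}$, with probability at least $1-2/n-e^{-n}$.

All pivots of $X$ exceed $1/e$, although $\kappa_2(X)\ge e^{\sqrt n}$. So no algorithm with a polynomial condition bound can leave every matrix with pivots at least $l$ unchanged. This is why Theorem 2 is stated for eigenvalues.

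## 4 Conclusions

One Cholesky decomposition and $\mathcal O(n^2)$ further operations suffice to compute and factorize a positive definite approximation with prescribed diagonal bounds and preserved zeros. The bounds (1) hold in every run. With the stated probabilities, the condition number is linear in $1/l$, and the error is controlled by the power $1/(2+\varepsilon)$ of $\eta+l$. The dependence on $n$ is polynomial in both bounds.

The analysis assumes exact arithmetic, its constants have not been optimized, and no numerical experiments are reported. The algorithm chooses its own pivot order. Hence $B$ is as sparse as $A$, but the guarantees do not extend to fill-reducing orders. It is not settled here whether an error bound linear in $\eta+l$, with a factor polynomial in $n$ and no assumption on the spectrum, is attainable together with the decomposition at the same cost.

## A Appendix

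**Lemma A.1** (Ville [23]). If $(X_i)_{i\ge0}$ is a nonnegative supermartingale with constant $X_0$, and $a>0$, then $\mathbb P(\sup_iX_i>a)\le X_0/a$.

**Lemma A.2** (Chernoff bound, see [16, Chapter 4]). If $X$ is binomially distributed with mean $m$, and $0<a<1$, then $\mathbb P(X\le(1-a)m)\le e^{-a^2m/2}$.

**Lemma A.3** (complex version of the estimate in [6]). Let $X$ be a fixed matrix with $n$ rows, let $g$ be uniformly distributed on the unit sphere of $\mathbb C^n$, and let $0<a<1$. Then
$$\mathbb P\big(\|X^Hg\|^2<a\|X\|_2^2/n\big)\le a .$$

*Proof.* Let $u$ be a unit left singular vector for the largest singular value of $X$. Then $\|X^Hg\|\ge\|X\|_2\,|u^Hg|$. The variable $|u^Hg|^2$ has the $\mathrm{Beta}(1,n-1)$ distribution. Hence $\mathbb P(|u^Hg|^2<a/n)=1-(1-a/n)^{n-1}\le a$. ∎
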